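\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}

\title{Covariate Adjustment by Jackknife Score Equations:\\
A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized trials often record more baseline covariates than classical regression
adjustment can handle. For generalized linear working models, Zhao, Wang, Ren,
Zhao, Lu and Liu recently introduced jackknife score-based adjustment (JASA).
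Their main theorem states that JASA is exactly unbiased, and is asymptotically
normal when the number of covariates satisfies $p=o(n^{2/3})$. Their argument
relies on a second-order expansion of high-dimensional $Z$-estimators. We prove
the theorem directly from two elementary inequalities: fitted values are Lipschitz
in the response, and the second moment of a leave-one-out sum is controlled by the
full-sample fit. The only outside results used are Lyapunov's central limit
theorem and the matrix Chernoff bound for the Gram matrix of the covariates. The
proof needs no Taylor expansion and no assumed convergence rate for the maximum
likelihood estimator, and it covers the wider range $p\log p=o(n)$.
\end{abstract}

\noindent\textbf{Keywords:} Randomized Trials, Covariate Adjustment, Generalized
Linear Models, Jackknife, Discrete Integration by Parts

\section{Introduction}\label{sec:intro}

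Regression on baseline covariates is a standard way to sharpen the estimate of an
average treatment effect (ATE) in a randomized trial. When the number of covariates
$p$ is fixed, the theory is settled for linear working models \cite{lin2013} and
for generalized linear models (GLMs) \cite{guo2023,cohen2024}. When $p$ grows with
the sample size $n$, each unit's influence on its own prediction can create a bias
of order $p/n$. For linear working models, deleting that influence restores valid
inference up to $p=o(n)$ \cite{zhao2024,lu2025,gu2025}.

Zhao et al.\ \cite{zhao2026} carried this idea over to GLMs. Their estimator, JASA,
deletes a unit's treatment and outcome from the score equation and retains its
covariates. Alene et al.\ \cite{alene2026} evaluate it numerically, and Zhu et al.\
\cite{zhu2026} develop a linear analogue for survival outcomes. The main guarantee,
Proposition~1 of \cite{zhao2026}, gives exact unbiasedness and, for
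$p=o(n^{2/3})$, asymptotic normality. The only argument for it that we know of is
the original one, which rests on the $Z$-estimation theory of Lin et al.\
\cite{lin2024}. Zhao et al.\ conjecture that their restriction on $p$ can be
relaxed.

\subsection*{Main contributions}

We give a short proof of this result, contained entirely in
Appendix~\ref{app:main}. It has three features.
\begin{enumerate}[label=(\arabic*)]
\item JASA is compared directly with the oracle estimator that knows the population
coefficients. One second-moment calculation bounds their difference.
\item The fitted coefficients are never expanded. We therefore do not need the three
derivatives of the link or the rate for the maximum likelihood estimator (MLE)
assumed in \cite{zhao2026}.
\item The same calculation works for $p\log p=o(n)$, which confirms the conjecture
above.
\end{enumerate}
As by-products we treat variance estimation, calibration, and a norm-constrained
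logistic fit with $p=o(n)$. The main proof does not use them.

\subsection*{Notation}

Let $X\in\R^p$ be the covariate vector, $Z=(1,X^\top)^\top$, $d=p+1$ and
$\Sigma=\E[ZZ^\top]$. The matrix $\bbZ\in\R^{n\times d}$ has rows $Z_i^\top$, and
$\bbH=(H_{ij})$ is the orthogonal projection onto its column space. The inverse
link $g$ is a fixed function, applied to vectors entrywise, and $G$ is an
antiderivative of $g$. The norm $\|\cdot\|$ is Euclidean. We write $a\lesssim b$ if
$a\le Cb$ for a constant $C$ not depending on $n$ or $p$.

\subsection*{Organization}

Section~\ref{sec:setup} defines the estimator and reviews earlier arguments.
Section~\ref{sec:main} states the main result, Section~\ref{sec:types} discusses
particular links, and Section~\ref{sec:concl} lists open questions. Proofs are in
the appendices.

\section{Setup and a Review of Existing Arguments}\label{sec:setup}

Let $n\ge2$, and let $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, be i.i.d.\ from a law
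that may depend on $n$. Independently of these, the treatments $T_i$ are i.i.d.\
Bernoulli$(\pi_1)$, with $\pi_1$ and $\pi_0=1-\pi_1$ bounded away from zero. We
observe $(X_i,T_i,Y_i)$ with $Y_i=Y_i(T_i)$. The targets are $\tau_t=\E[Y(t)]$ and
the ATE $\tau=\tau_1-\tau_0$.

For $t\in\{0,1\}$, the working coefficient $\beta_t$ solves the population score
equation of arm $t$, which by randomization reads
\begin{equation}\label{eq:pop}
\E\big[Z\{Y(t)-g(Z^\top\beta_t)\}\big]=0 .
\end{equation}
The working model may be misspecified. For each $i$, JASA solves the jackknife
score equation
\begin{equation}\label{eq:jack}
\frac1{n-1}\sum_{j\ne i}Z_j\frac{\one\{T_j=t\}}{\pi_t}Y_j
-\frac1n\sum_{l=1}^nZ_l\,g\big(Z_l^\top\hat\beta_t^{(-i)}\big)=0 .
\end{equation}
Put $\hat\mu_{t,i}=g(Z_i^\top\hat\beta_t^{(-i)})$, $\mu_{t,i}=g(Z_i^\top\beta_t)$ and
$\xi_{t,i}=1-\one\{T_i=t\}/\pi_t$. The estimated and oracle summands are
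\begin{equation}\label{eq:psi}
\hat\psi_{t,i}=\frac{\one\{T_i=t\}}{\pi_t}Y_i+\xi_{t,i}\hat\mu_{t,i},
\qquad
\psi_{t,i}=\frac{\one\{T_i=t\}}{\pi_t}Y_i+\xi_{t,i}\mu_{t,i}.
\end{equation}
The JASA estimators are $\hat\tau_t=n^{-1}\sum_i\hat\psi_{t,i}$ and
$\hat\tau=\hat\tau_1-\hat\tau_0$. In the next two assumptions, all constants are
positive, finite and free of $n$ and $p$.

\begin{assumption}\label{as:data}
(i) Every coordinate of $Z$ is bounded by $K$ in absolute value;
(ii) $\E[Y^4]\le M$;
(iii) $b_1\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le b_2$.
\end{assumption}

\begin{assumption}\label{as:link}
(i) $c_g\le\{g(x)-g(x')\}/(x-x')\le C_g$ for all $x\ne x'$;
(ii) $\|\beta_0\|,\|\beta_1\|\le B$.
\end{assumption}

Assumption~\ref{as:data} is Assumption~1 of \cite{zhao2026}, because both arms have
Gram matrix $\Sigma$. It gives $\E[Y(t)^4]\le M/\pi_t$. Assumption~\ref{as:link}
follows from their Assumption~2, which requires $c_g\le g'(\cdot)\le C_g$ and the
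same bound on $\beta_t$. We omit their conditions on higher derivatives, on the
Jacobian and on the MLE.

Four lines of earlier work bear on the proof.
\begin{itemize}
\item \emph{Expansion of $Z$-estimators.} Lin et al.\ \cite{lin2024} expand plug-in
estimators to second order, with a negligible remainder when $d^{3/2}\ll n$ up to
logarithms. Zhao et al.\ \cite{zhao2026} apply this result to the estimator without
deletion and then compare JASA with that estimator; see Remark~\ref{rem:compare}.
\item \emph{$U$-statistics.} With the identity link, JASA is quadratic in the
treatment indicators and its variance can be computed explicitly
\cite{zhao2024,lu2025}. This structure is lost for other links.
\item \emph{Leave-one-out estimators.} The unbiasedness argument is well known
\cite{aronow2013,wu2018}. Wu and Gagnon-Bartsch \cite{wu2018} split the variance
into prediction errors and cross-covariances, as we do, and bound the latter for
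predictions that are polynomials of bounded degree in the treatments. Chen et al.\
\cite{chen2022} avoid sample splitting by imposing stability conditions on the
fitting algorithm.
\item \emph{Integration by parts.} Our formula for the cross-covariances is the
Skorokhod isometry for Bernoulli variables; see Privault
\cite[Section~9]{privault2008}. Its Gaussian counterpart is the second-order Stein
formula \cite{stein1981}, which Bellec and Zhang \cite{bellec2021} apply to
Lipschitz fitted values. Our argument can be seen as a Bernoulli version of that
idea. We prove the identity we need.
\end{itemize}

\section{The Main Result and the New Argument}\label{sec:main}

\subsection{Unbiasedness and asymptotic normality}

Let $\sigma_t^2=\var(\psi_{t,1})$ and $\sigma^2=\var(\psi_{1,1}-\psi_{0,1})$. These
variances are bounded under our assumptions but may vary with $n$. Convergence to
$\mathcal N(0,\sigma^2)$ is then understood along every subsequence on which
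$\sigma^2$ converges, with its limit as the variance, and likewise for
$\sigma_t^2$. The following statement contains Proposition~1 of \cite{zhao2026}.

\begin{proposition}\label{prop:main}
Let $t\in\{0,1\}$.
\begin{enumerate}[label=(\roman*)]
\item For all $n$ and $p$, we have $\E[\hat\tau_t]=\tau_t$ and $\E[\hat\tau]=\tau$
whenever the predictions are defined and they and the outcomes are integrable.
Assumptions~\ref{as:data}--\ref{as:link} guarantee this, even if $\bbZ$ is rank
deficient.
\item Suppose that Assumptions~\ref{as:data}--\ref{as:link} hold and $d\log d=o(n)$,
as is the case when $p=o(n^{2/3})$. Then
\begin{equation}\label{eq:linear}
\sqrt n(\hat\tau_t-\tau_t)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_{t,i}-\tau_t)
+O_{\bbP}\big(\sqrt{d/n}\big),
\end{equation}
and
\[
\sqrt n(\hat\tau_t-\tau_t)\overset{\rm d}\to\mathcal N(0,\sigma_t^2),\qquad
\sqrt n(\hat\tau-\tau)\overset{\rm d}\to\mathcal N(0,\sigma^2).
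\]
\end{enumerate}
\end{proposition}

\begin{remark}[Idea of the proof]
The remainder in \eqref{eq:linear} involves $n$ different fits, each evaluated at a
single unit. However, deleting unit $i$ in \eqref{eq:jack} has the same effect as
assigning it to the other arm, and that assignment has probability $1-\pi_t$. A
second moment of the $i$-th jackknife fit is therefore at most $(1-\pi_t)^{-1}$
times the same moment of the full-sample fit. Summing over $i$ leaves Euclidean
norms of a single vector of fitted values, which monotonicity of the score
controls.
\end{remark}

\begin{remark}[Why we compare with the oracle]\label{rem:compare}
The argument in \cite[Appendix~B]{zhao2026} asserts that deletion changes the
estimator by $o_{\bbP}(n^{-1/2})$. This need not hold throughout the range
$p=o(n^{2/3})$. Take the identity link and $Y(t)\equiv1$. Restoring the term $j=i$
in \eqref{eq:jack} changes $\hat\tau_t$ by exactly
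\[
-\frac{1-\pi_t}{\pi_t^2(n-1)}\sum_{i:T_i=t}H_{ii}.
\]
Given a design of rank $d$, the sum has mean $\pi_td$ and variance at most $d$. The
change is thus of order $d/n$, which is not negligible once $d\gtrsim\sqrt n$. Our
proof does not make this comparison.
\end{remark}

\begin{remark}[The logarithm]\label{rem:log}
The factor $\log d$ serves only to keep $\lambda_{\min}(\bbZ^\top\bbZ/n)$ above a
positive constant with probability tending to one. For any design with that
property, $p=o(n)$ suffices.
\end{remark}

\subsection{Variance estimation and calibration}

The variance estimator of \cite{zhao2026} is
$\hat\sigma^2=n^{-1}\sum_i(\hat\psi_{1,i}-\hat\psi_{0,i}-\hat\tau)^2$. Their
calibrated estimator, which follows \cite{cohen2024}, replaces $\hat\mu_{t,i}$ in
\eqref{eq:psi} by $\hat V_i^\top\hat\gamma_t$. Here
$\hat V_i=(1,\hat\mu_{0,i},\hat\mu_{1,i})^\top$, and $\hat\gamma_t$ is the least
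squares coefficient of $Y_i$ on $\hat V_i$ in arm $t$. Write
$V_i=(1,\mu_{0,i},\mu_{1,i})^\top$ and $\Gamma=\E[V_iV_i^\top]$.

\begin{proposition}\label{prop:cal}
Assume the conditions of Proposition~\ref{prop:main}(ii).
\begin{enumerate}[label=(\roman*)]
\item We have $\hat\sigma^2-\sigma^2=o_{\bbP}(1)$.
\item Suppose also that $\lambda_{\min}(\Gamma)$ is bounded away from zero, and let
$\gamma_t=\Gamma^{-1}\E[V_iY_i(t)]$. Then the normal limits and part (i) hold for
the calibrated estimators, with $V_i^\top\gamma_t$ replacing $\mu_{t,i}$ in
\eqref{eq:psi}.
\end{enumerate}
\end{proposition}

\begin{remark}
The condition on $\Gamma$ is not stated in \cite{zhao2026}, but some such condition
is needed. With the identity link and no covariates, $\hat\mu_{1,i}$ is affine in
$T_iY_i$, and $\hat\mu_{0,i}$ is constant on the treated arm. If this redundant
regressor is dropped and the treated outcomes are not all equal, the calibrated
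prediction is $T_iY_i$. The estimator of $\tau_1$ becomes $n^{-1}\sum_iT_iY_i$,
which converges to $\pi_1\tau_1$.
\end{remark}

\section{Illustration for Particular Outcome Types}\label{sec:types}

\subsection{Continuous outcomes}

The identity link satisfies Assumption~\ref{as:link}(i) with $c_g=C_g=1$.
Proposition~\ref{prop:main} thus covers the $U$-statistic estimator of
\cite{zhao2024}, in the normalization \eqref{eq:jack}.

\subsection{Binary outcomes}

The slope of the logistic function vanishes at infinity. This link therefore
satisfies the lower slope bound, here and in \cite{zhao2026}, only on bounded
intervals, and \eqref{eq:jack} may have no root. A bound on the coefficients can
take the place of that condition. Fix $R\ge B$ and, as in the antiderivative
formulation considered in the appendix of \cite{zhao2026}, let
\begin{equation}\label{eq:ball}
\hat\beta_t^{(-i)}\in\operatorname*{arg\,min}_{\|b\|\le R}
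\Big\{\frac1n\sum_{l=1}^nG(Z_l^\top b)
-\frac1{n-1}\sum_{j\ne i}\frac{\one\{T_j=t\}}{\pi_t}Y_jZ_j^\top b\Big\}.
\end{equation}

\begin{proposition}\label{prop:ball}
Let Assumptions~\ref{as:data}--\ref{as:link} hold, now allowing $b_1=0$ and $c_g=0$,
and let $p=o(n)$. The conclusions of Proposition~\ref{prop:main} hold for the
estimators based on \eqref{eq:ball}, with remainder $O_{\bbP}\{(d/n)^{1/4}\}$ in
\eqref{eq:linear}.
\end{proposition}

A root of \eqref{eq:jack} in the ball solves \eqref{eq:ball}. Hence unconstrained
logistic JASA has the same normal limits if, with probability tending to one, all
$2n$ equations have roots of norm at most $R$.

\subsection{Count outcomes}

For the exponential link, suppose that a fixed compact interval $I$ contains
$Z^\top\beta_0$ and $Z^\top\beta_1$ almost surely. Suppose also that, with
probability tending to one, the equations \eqref{eq:jack} have roots with every
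$Z_l^\top\hat\beta_t^{(-i)}$ in $I$. Continuing $g$ along its tangents outside $I$
gives a link that satisfies Assumption~\ref{as:link}(i). This changes neither
$\psi_{t,i}$ nor, on the stated event, the estimator, so
Proposition~\ref{prop:main}(ii) applies. The same holds for any link whose slope
bounds are known only on $I$. We do not prove here that the roots stay in such an
interval.

\section{Conclusions}\label{sec:concl}

The asymptotic normality of JASA follows from the monotonicity of the score and the
independence of the assignments. Our proof uses the latter in an essential way, and
it uses the true probabilities $\pi_t$, as does the theorem in \cite{zhao2026}. It
would be useful to have equally short arguments for completely randomized and
covariate-adaptive designs. We also leave open the analysis of the squared-score
minimizations used in the software accompanying \cite{zhao2026}, which differ from
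\eqref{eq:ball}.

\appendix

\section{Proof of the Main Result}\label{app:main}

For $a\in\{0,1\}^n$, let $a^{j,s}$ be $a$ with its $j$-th entry set to $s$, and write
$\Delta_jf(a)=f(a^{j,1})-f(a^{j,0})$. The two lemmas used below are stated and
proved directly after the argument.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $t$ and drop it from $\pi_t$, $\beta_t$, $\xi_{t,i}$, $\mu_{t,i}$ and
$\hat\mu_{t,i}$. Set
\[
A_j=\one\{T_j=t\},\qquad w_j=\frac{n\,Y_j(t)}{(n-1)\pi},\qquad
y(a)=(a_1w_1,\dots,a_nw_n)^\top .
\]
For $y\in\R^n$, let $m(y)=g(\bbZ b)$, where $b$ solves $\bbZ^\top\{y-g(\bbZ b)\}=0$.
This is well defined by Lemma~\ref{lem:fit}. Multiplying \eqref{eq:jack} by $n$
shows that $\hat\mu_i=m_i(y(A^{i,0}))$. The vector $\mu=g(\bbZ\beta)$ is its own
fit: $m(\mu)=\mu$.

\emph{Part (i).} The prediction $\hat\mu_i$ is computed from the covariates and
$(T_j,Y_j)_{j\ne i}$, so it is independent of $\xi_i$, which has mean zero. Hence
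$\E[\hat\psi_{t,i}]=\E[A_iY_i(t)]/\pi=\tau_t$. Under the assumptions, integrability
follows from Lemma~\ref{lem:fit}, which gives
$|\hat\mu_i-\mu_i|\lesssim\|y(A^{i,0})-\mu\|$.

\emph{Part (ii).} Since $|\mu_i|\le|g(0)|+C_g|Z_i^\top\beta|$, we have
$\E[\mu_i^2]\lesssim1$ and $\mu_i^2\lesssim d$. Thus $\E[\psi_{t,i}^2]\lesssim1$ and
$\E[\psi_{t,i}^4]\lesssim d=o(n)$, and the same bounds hold for
$\psi_{1,i}-\psi_{0,i}$. Lyapunov's theorem gives the stated limits for the oracle
sums; if the limiting variance is zero, Chebyshev's inequality does. It remains to
prove \eqref{eq:linear}, that is,
\[
S:=\sum_{i=1}^n\xi_i(\hat\mu_i-\mu_i)=O_{\bbP}(\sqrt d).
\]

The matrix Chernoff bound \cite[Theorem~1.1]{tropp2012} implies the following. If
$M_i$ are independent positive semidefinite $d\times d$ matrices with
$\lambda_{\max}(M_i)\le L$, and $\nu=\lambda_{\min}(\sum_i\E M_i)$, then
$\bbP\{\lambda_{\min}(\sum_iM_i)\le\nu/2\}\le de^{-\nu/(8L)}$. Take
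$M_i=Z_iZ_i^\top$ and $L=K^2d$. As $d\log d=o(n)$, the event
$\mathcal E=\{\lambda_{\min}(\bbZ^\top\bbZ)>nb_1/2\}$ has probability tending to
one. It depends only on the covariates, and on it
$\|\bbH x\|^2\lesssim\|\bbZ^\top x\|^2/n$ for every $x\in\R^n$.

Let $u(a)=m(y(a))-m(\mu)$ and $U_j=Z_j(A_jw_j-\mu_j)$, so that
$S=\sum_i\xi_iu_i(A^{i,0})$. On $\mathcal E$, Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:two}
\|u(A)\|^2\lesssim\frac1n\Big\|\sum_jU_j\Big\|^2,\qquad
\|\Delta_ju(A)\|^2\lesssim\frac1n\|Z_jw_j\|^2\lesssim\frac dn\,w_j^2 .
\end{equation}
The $U_j$ are i.i.d., and $\E U_j=\E[Z_j\mu_j]/(n-1)$ by \eqref{eq:pop}. Therefore
\begin{equation}\label{eq:score}
\E\Big\|\sum_jU_j\Big\|^2\le n\,\E\|U_1\|^2+4\,\E\|Z_1\mu_1\|^2\lesssim nd .
\end{equation}
Apply Lemma~\ref{lem:loo} conditionally on all covariates and potential outcomes.
By \eqref{eq:two} and \eqref{eq:score},
\[
\E[S^2\one_{\mathcal E}]\lesssim\frac1n\,\E\Big\|\sum_jU_j\Big\|^2
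+\frac dn\sum_j\E[w_j^2]\lesssim d .
\]
Markov's inequality gives $S=O_{\bbP}(\sqrt d)$.
\end{proof}

The first lemma is the standard stability estimate for a strongly monotone equation.

\begin{lemma}\label{lem:fit}
Under Assumption~\ref{as:link}(i), for each $y\in\R^n$ there is exactly one $\eta$ in
the column space of $\bbZ$ with $\bbZ^\top\{y-g(\eta)\}=0$. The map $m(y)=g(\eta)$
satisfies
\[
\|m(y)-m(y')\|\le(C_g/c_g)\,\|\bbH(y-y')\| .
\]
\end{lemma}

\begin{proof}
The equation is the first-order condition for minimizing the strongly convex function
$\sum_lG(\eta_l)-y^\top\eta$ over the column space, so it has exactly one solution.
Let $\eta,\eta'$ correspond to $y,y'$. Since $\delta=\eta-\eta'$ lies in the column
space,
\[
c_g\|\delta\|^2\le\delta^\top\{g(\eta)-g(\eta')\}=\delta^\top(y-y')
\le\|\delta\|\,\|\bbH(y-y')\| .
\]
Finally, $\|g(\eta)-g(\eta')\|\le C_g\|\delta\|$.
\end{proof}

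\begin{lemma}\label{lem:loo}
Let $A_1,\dots,A_n$ be i.i.d.\ Bernoulli$(\pi)$ with $0<\pi<1$, and let
$\xi_i=1-A_i/\pi$. For any $u:\{0,1\}^n\to\R^n$,
\[
\E\Big[\Big\{\sum_i\xi_i\,u_i(A^{i,0})\Big\}^2\Big]
\le\frac1\pi\,\E\|u(A)\|^2+\sum_j\E\|\Delta_ju(A)\|^2 .
\]
\end{lemma}

\begin{proof}
For any real function $f$ on $\{0,1\}^n$, averaging over the $i$-th coordinate gives
\begin{align}
\E[\xi_if(A)]&=-(1-\pi)\,\E[\Delta_if(A)],\label{eq:ibp}\\
(1-\pi)\,\E[f(A^{i,0})^2]&\le\E[f(A)^2].\label{eq:switch}
\end{align}
Let $v_i=u_i(A^{i,0})$, which does not depend on $A_i$, and expand the square. By
\eqref{eq:switch}, a diagonal term satisfies
\[
\E[\xi_i^2v_i^2]=\frac{1-\pi}{\pi}\,\E[v_i^2]\le\frac1\pi\,\E[u_i(A)^2].
\]
For $i\ne j$ we have $\Delta_i\Delta_j(v_iv_j)=(\Delta_jv_i)(\Delta_iv_j)$ and
$\Delta_jv_i=(\Delta_ju_i)(A^{i,0})$. Using \eqref{eq:ibp} twice, then
$2xx'\le x^2+x'^2$, and then \eqref{eq:switch}, we obtain
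\begin{align*}
\sum_{i\ne j}\E[\xi_i\xi_jv_iv_j]
&=(1-\pi)^2\sum_{i\ne j}\E[(\Delta_jv_i)(\Delta_iv_j)]\\
&\le(1-\pi)^2\sum_{i\ne j}\E[(\Delta_jv_i)^2]
\le\sum_j\E\|\Delta_ju(A)\|^2 .\qedhere
\end{align*}
\end{proof}

\section{Proofs of the Supplementary Results}\label{app:more}

We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
By \eqref{eq:switch}, \eqref{eq:two} and \eqref{eq:score}, we have
$\sum_i(\hat\mu_{t,i}-\mu_{t,i})^2=O_{\bbP}(d)$ for both $t$. Consider averages
$n^{-1}\sum_ih(T_i)Q_iQ_i'$, where $h$ is bounded and $Q_i,Q_i'$ are chosen from
$1,Y_i,\mu_{0,i},\mu_{1,i}$. Each has bounded expectation and variance $O(d/n)$. By
Cauchy--Schwarz, replacing the $\mu$'s by $\hat\mu$'s changes it by $o_{\bbP}(1)$.
Now $\hat\sigma^2$ is a fixed polynomial in the averages so modified, and $\sigma^2$
is the same polynomial in the expectations of the original ones. This proves (i).

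The normal equations for $\hat\gamma_t$ involve averages of the same kind. Under the
condition on $\Gamma$, it follows that $\gamma_t$ is bounded and
$\hat\gamma_t-\gamma_t=o_{\bbP}(1)$. Since $\pi_0\xi_{0,i}=-\pi_1\xi_{1,i}$, the
bound on $S$ for the two arms gives
$\sum_i\xi_{t,i}(\hat V_i-V_i)=O_{\bbP}(\sqrt d)$. Also
$\sum_i\xi_{t,i}V_i=O_{\bbP}(\sqrt n)$ by Chebyshev's inequality. Hence
\[
\sum_i\xi_{t,i}(\hat V_i^\top\hat\gamma_t-V_i^\top\gamma_t)
=\hat\gamma_t^\top\sum_i\xi_{t,i}(\hat V_i-V_i)
+(\hat\gamma_t-\gamma_t)^\top\sum_i\xi_{t,i}V_i=o_{\bbP}(\sqrt n).
\]
The variable $V_i^\top\gamma_t$ has second moment $O(1)$ and fourth moment $O(d)$, so
Lyapunov's theorem applies as before. The calibrated variance estimator is a
polynomial in the modified averages and $\hat\gamma_0,\hat\gamma_1$, so it is
consistent by the argument for (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
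The predictions are bounded for each $n$, so unbiasedness follows as before. The
limits of the oracle sums did not use $b_1$ or $c_g$. It suffices to show that
$\E[S^2]\lesssim\sqrt{nd}$.

Let $b(y)$ minimize $\sum_lG(Z_l^\top b)-y^\top\bbZ b$ over $\|b\|\le R$, and now put
$m(y)=g(\bbZ b(y))$. Write $\delta=\bbZ\{b(y)-b(y')\}$. Then
\begin{equation}\label{eq:mono}
\|m(y)-m(y')\|^2\le C_g\,\delta^\top\{m(y)-m(y')\}\le C_g\,\delta^\top(y-y').
\end{equation}
The first inequality holds because $g$ is nondecreasing and $C_g$-Lipschitz. The
second comes from adding the first-order conditions of the two constrained problems.
Taking $y=y'$ shows that $m(y)$ does not depend on the choice of minimizer. As
$\|\beta\|\le R$, we again have $m(\mu)=\mu$. Define $u$ as before. By
\eqref{eq:mono} and \eqref{eq:score},
\[
\E\|u(A)\|^2\le2C_gR\,\E\Big\|\sum_jU_j\Big\|\lesssim\sqrt{nd}.
\]
Let $\E_A$ denote expectation over the treatments alone, and view $b=b(y(A))$ as a
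function of $A$. We use \eqref{eq:mono} and then \eqref{eq:ibp}, in the manner of
Stein's formula for degrees of freedom \cite{stein1981}:
\begin{align*}
\sum_j\E_A\|\Delta_ju(A)\|^2&\le C_g\sum_jw_jZ_j^\top\E_A[\Delta_jb]
=-\frac{C_g}{1-\pi}\,\E_A\Big[b^\top\sum_j\xi_jw_jZ_j\Big]\\
&\le\frac{C_gR}{1-\pi}\,\E_A\Big\|\sum_j\xi_jw_jZ_j\Big\| .
\end{align*}
The vectors $\xi_jw_jZ_j$ are i.i.d.\ and centered, with
$\E\|\xi_jw_jZ_j\|^2\lesssim d$. The right side therefore has expectation
$O(\sqrt{nd})$, and Lemma~\ref{lem:loo} gives $\E[S^2]\lesssim\sqrt{nd}$.
\end{proof}

\end{document}
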